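\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[top=3cm,bottom=2cm,right=2cm,left=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\newcommand{\SNS}{\mathrm{S}^{\mathrm{NS}}}
\newcommand{\SQ}{\mathrm{S}^{\mathrm{Q}}}
\newcommand{\Ceps}{\mathcal{C}^{\mathrm{NS}}_{\varepsilon}}
\newcommand{\Sato}{\mathcal{R}_{\mathrm{Sato}}}
\newcommand{\Cut}{\mathcal{R}_{\mathrm{cut}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Broadcast Channel Coding Above Capacity:\\
Non-Signaling Assistance and the Failure of the Strong Converse}
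\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the transmission of independent messages over a discrete memoryless broadcast channel when the sender and the $K$ receivers share non-signaling correlations. Fawzi and Ferm\'e introduced this problem and related the probability that all receivers succeed to a quantity that depends only on the marginal channels. Yao and Jafar then proved that the capacity region is Sato's region. The reduction to the marginals breaks down when the error is large, so we ask what the optimal success probability does outside the capacity region.

We show that it need not tend to zero. For two receivers, and away from the boundaries, it tends to $1$ in Sato's region, to exactly $\frac12$ in the rest of the cut-set region, and to $0$ elsewhere. For every $K$, we characterize the limit at almost all rates, and the $\varepsilon$-capacity region for all $\varepsilon$, by a single-letter but infinite-dimensional program. This region is Sato's region for $\varepsilon<\frac1K$ and the cut-set region for $\varepsilon\geq1-\frac1{K!}$, and both thresholds are optimal. For three receivers and fixed alphabets, the limit can be a staircase with arbitrarily many steps. We also find the exact strong converse exponent. Finally, we prove that with finite-dimensional entanglement of any size, the success probability tends to zero everywhere outside Sato's region.
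\end{abstract}

\section{Introduction}
A broadcast channel~\cite{Cover72} connects one sender to several receivers, each of which wants its own message. Fawzi and Ferm\'e~\cite{FF23} initiated the study of this setting when all parties share a non-signaling box, following the point-to-point work of Matthews~\cite{Matthews12} and of Barman and Fawzi~\cite{BF18}. They wrote the optimal success probability as a linear program and asked whether the assistance can enlarge the capacity region. Yao and Jafar showed that it can~\cite{YJ25}, and recently determined the assisted region for any number of receivers~\cite{YJ26}. It coincides with the outer bound of Sato~\cite{Sato78}: each set of receivers is limited by the information it would obtain by pooling its outputs, under the \emph{worst} joint law of the outputs that has the right marginals.

The worst joint law appears for a simple reason. Two objectives are considered in~\cite{FF23}: the probability that both receivers succeed, and the average of their individual success probabilities. The second one only involves the marginals, and the two errors are shown there to be within a factor $2$ of each other. Hence a code with error $\varepsilon$ on a channel has error at most $2\varepsilon$ on every channel with the same marginals. This settles the matter for vanishing error, but it says nothing once $\varepsilon\geq\frac12$.

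One may expect this gap to be harmless. For a point-to-point channel the strong converse holds with non-signaling assistance~\cite{Matthews12,BF18}: above capacity, the success probability tends to zero. For unassisted Gaussian broadcast channels, the correlation between the noises only shows up in the second-order term~\cite{Tan26}. However, multipartite non-signaling correlations are known to behave unusually under repetition. Holmgren and Yang~\cite{HY19} found a three-player game whose non-signaling value stays at $\frac23$ under parallel repetition. This leads to the following questions. Is the factor $2$ an artifact of the proof, or does something happen at error $\frac12$? Which limits can the success probability have outside the capacity region? Does entanglement behave in the same way?

\paragraph{Contributions}
We work with finite alphabets, uniform independent messages and marginal channels of positive capacity. For two receivers, we show that the $\varepsilon$-capacity region is Sato's region when $\varepsilon<\frac12$, and the cut-set region of the \emph{actual} joint law when $\frac12\leq\varepsilon<1$; see Corollary~\ref{cor:two}. Strictly between the two regions, the optimal success probability converges to $\frac12$. So the strong converse fails whenever the regions differ, which is already the case for two independent erasure channels.

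This follows from our main result, which covers any number $K$ of receivers. We show that, up to an arbitrarily small change of the rates, the limit of the success probability is the value of a non-signaling problem whose inputs are the couplings of the marginal channels; see Theorem~\ref{theo:main}. This determines the $\varepsilon$-capacity region for every $\varepsilon\in[0,1)$. The case $\varepsilon=0$ is the theorem of~\cite{YJ26}. We deduce that the region is Sato's for $\varepsilon<\frac1K$ and is the cut-set region for $\varepsilon\geq1-\frac1{K!}$, and we show that neither threshold can be improved for any $K$; see Theorems~\ref{theo:regimes} and~\ref{theo:tight}. Between the thresholds, we exhibit three-receiver channels whose limit runs through an arbitrarily long initial part of the sequence $\frac16,\frac29,\frac14,\frac4{15},\ldots$ as the rate decreases; see Theorem~\ref{theo:stairs}. We also extend the strong converse exponent of Dueck and K\"orner~\cite{DK79} to this setting; see Theorem~\ref{theo:exponent}.

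Lastly, we prove that the success probability of entanglement-assisted codes tends to zero outside Sato's region; see Theorem~\ref{theo:quantum}. Thus entanglement and non-signaling assistance can give the same capacity region while, at a common rate, their success probabilities tend to $0$ and $\frac12$ respectively.

Two earlier ideas are important for us. We describe a code by the set of receivers that decode correctly, as in the reduced linear program of~\cite{FF23} and the authentication schemes of~\cite{YJ26}. We also make an infeasible strategy feasible by scaling it down by a constant. This idea underlies the dichotomy theorem of~\cite{HY19}, where it is applied to the sub-non-signaling strategies of Lancien and Winter~\cite{LW16}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:codes} describes non-signaling codes in terms of random sets, and Section~\ref{sec:limit} proves the main theorem. Section~\ref{sec:thresholds} contains the two thresholds, the examples and the exponent. Section~\ref{sec:quantum} treats entanglement.

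\section{Preliminaries}
\label{sec:prelim}
\subsection{Broadcast Channels}
Let $K\geq2$ and $[K]:=\{1,\ldots,K\}$. We fix a channel $W:\cX\to\cY:=\cY_1\times\cdots\times\cY_K$ with finite alphabets. For $T\subseteq[K]$ and a channel $V:\cX\to\cY$, we write $y_T:=(y_b)_{b\in T}$, and $V_T$ for the corresponding marginal channel. We assume that each $W_b$ has positive capacity. The polytope of \emph{couplings} is
\[ \Gamma:=\{V:\cX\to\cY \ :\ V_b=W_b\text{ for all }b\in[K]\}\ . \]
For a distribution $\pi$ on $\cX$, we denote by $I(\pi,V_T)$ the mutual information and by $D(U\|V|\pi)$ the conditional relative entropy, both in bits. We let $\|U-V\|$ be the maximum over inputs of the total variation distance. We also use $\one:=(1,\ldots,1)$ and $\chi(u):=\min(1,\max(0,u))$.

\subsection{Success Probabilities and Capacity Regions}
Let $k_1,\ldots,k_K\geq2$ be the numbers of messages, and $k_T:=\prod_{b\in T}k_b$. A \emph{non-signaling code} is a conditional distribution $P(x,j|i,y)$, where $i,j\in[k_1]\times\cdots\times[k_K]$ are the sent and decoded messages, such that $\sum_xP$ does not depend on $i$ and, for each $b$, $\sum_{j_b}P$ does not depend on $y_b$. As in~\cite{FF23}, the optimal joint success probability is
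\[ \SNS(W,k_1,\ldots,k_K):=\max_P\frac1{k_{[K]}}\sum_{i,x,y}W(y|x)P(x,i|i,y)\ . \]
A \emph{rate tuple} is a vector $R\in(0,\infty)^K$. We put $R_T:=\sum_{b\in T}R_b$, and $R'<R$ means that $R'_b<R_b$ for all $b$. A code of length $n$ and rate $R$ has alphabets $\cX^n,\cY_b^n$ and $k_b=\lceil2^{nR_b}\rceil$. We denote its optimal success probability on $W^{\otimes n}$ by $\SNS_n(W,R)$.

\begin{definition}[$\varepsilon$-capacity region]
For $\varepsilon\in[0,1)$, $\Ceps(W)$ is the closure of the set of rate tuples $R$ such that $\liminf_n\SNS_n(W,R)\geq1-\varepsilon$. The strong converse holds if this region does not depend on $\varepsilon$.
\end{definition}

\begin{definition}[Sato's region and the cut-set region]
\begin{align*}
\Sato(W)&:=\bigcup_\pi\Big\{R\in[0,\infty)^K:R_T\leq\min_{V\in\Gamma}I(\pi,V_T)\text{ for all }T\subseteq[K]\Big\}\ ,\\
\Cut(W)&:=\bigcup_\pi\Big\{R\in[0,\infty)^K:R_T\leq I(\pi,W_T)\text{ for all }T\subseteq[K]\Big\}\ .
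\end{align*}
\end{definition}
Mutual information is continuous, and concave in $\pi$, so both regions are compact and convex. They have nonempty interior by our assumption on the $W_b$. Hence each is the closure of its interior.

\subsection{Types}
Let $N_n:=(n+1)^{|\cX||\cY|}$. We use the following facts from~\cite[Chapter 2]{CK11}, for sequences of length $n$ over $\cX$ and the output alphabets. There are at most $N_n$ joint types. A type class, or a conditional type class, has size between $N_n^{-1}2^{nH}$ and $2^{nH}$, where $H$ is the corresponding entropy or conditional entropy. If $x$ has type $\pi$ and $y\sim V^{\otimes n}(\cdot|x)$, then each possible conditional type $U$ of $y$ given $x$ has a probability between $N_n^{-1}2^{-nD(U\|V|\pi)}$ and $2^{-nD(U\|V|\pi)}$.

\section{Non-Signaling Codes as Random Sets}
\label{sec:codes}
\subsection{Success Profiles}
\begin{definition}[Profiles]
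A vector $t=(t_T)_{T\subseteq[K]}$ is a \emph{profile} if there is a random set $\mathbf A\subseteq[K]$ with $t_T=\mathbb P(T\subseteq\mathbf A)$ for all $T$. We denote the set of profiles by $\cD$. A vector $g$ is \emph{monotone} if $g_\emptyset=1$ and $0\leq g_T\leq g_{T'}$ whenever $T'\subseteq T$.
\end{definition}
By M\"obius inversion, $t\in\cD$ if and only if $t_\emptyset=1$ and
\[ \widehat t_A:=\sum_{T\supseteq A}(-1)^{|T\setminus A|}t_T\geq0\quad\text{for all }A\subseteq[K]\ , \]
in which case $\widehat t_A=\mathbb P(\mathbf A=A)\leq t_A$. The set $\cD$ is convex. It is closed under entrywise products, which correspond to intersections of independent sets. All products of vectors below are entrywise.

A monotone vector need not be a profile. The next proposition gives two ways to repair this.

\begin{proposition}
\label{prop:repair}
Let $g$ be monotone, and put $\alpha_T:=\frac{(K-|T|)!}{K!}$ and $\alpha'_T:=2^{-|T|}\alpha_T$.
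\begin{enumerate}
\item We have $\alpha g\in\cD$.
\item Let $t\in\cD$ and $\eta\geq0$ be such that $t_T\leq\eta$ whenever $g_T<1$. If $\gamma:=2^{2K+1}K!\,\eta\leq1$, then $\big((1-\gamma)t+\gamma\alpha'\big)g\in\cD$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both vectors equal $1$ at the empty set. Fix $A\subseteq[K]$ and $z\in\{\frac12,1\}$, and let $a_m$ be the sum of $z^{|T|}\alpha_Tg_T$ over the sets $T\supseteq A$ with $|T\setminus A|=m$. For $b\notin T$ we have $\alpha_{T\cup\{b\}}=\alpha_T/(K-|T|)$, so
\[ \sum_{b\notin T}\alpha_{T\cup\{b\}}\,g_{T\cup\{b\}}\leq\alpha_Tg_T\ . \]
Summing over $T$ gives $(m+1)a_{m+1}\leq za_m$. The $a_m$ are therefore nonincreasing, and
\[ \sum_m(-1)^ma_m\geq a_0-a_1\geq(1-z)a_0\ . \]
With $z=1$ this proves the first claim. With $z=\frac12$ it gives $\widehat{(\alpha'g)}_A\geq g_A/(2^{K+1}K!)$. Moreover,
\[ \widehat{(tg)}_A=g_A\widehat t_A-\sum_{T\supseteq A}(-1)^{|T\setminus A|}t_T(g_A-g_T)\geq-2^K\eta\,g_A\ , \]
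since a nonzero term of the sum has $g_T<1$. Combining the two bounds with weights $\gamma$ and $1-\gamma$ proves the second claim.
\end{proof}

\subsection{Reduced Codes}
\begin{definition}[Reduced codes]
A \emph{reduced code} $(p,t)$ consists of a distribution $p$ on $\cX$ and functions $t_T(x,y_T)$ such that $(t_T(x,y_T))_T\in\cD$ for all $x,y$, and
\begin{equation}
\label{eq:budget}
\sum_xp(x)t_T(x,y_T)\leq\frac1{k_T}\quad\text{for all }T\text{ and }y_T\ .
\end{equation}
Its \emph{value} on $W$ is $\sum_{x,y}p(x)W(y|x)t_{[K]}(x,y)$.
\end{definition}
The profiles at inputs with $p(x)=0$ play no role and will be left unspecified. For $K=2$ and with equality in~\eqref{eq:budget}, this is the reduced linear program of~\cite{FF23} up to normalization; see also~\cite{YJ26}.

\begin{proposition}
\label{prop:reduced}
\leavevmode
\begin{enumerate}
\item For a non-signaling code $P$, the formula $p(x)t_T(x,y_T):=\frac1{k_{[K]}}\sum_{i,j\,:\,j_T=i_T}P(x,j|i,y)$, with $t_\emptyset=1$, defines a reduced code whose value is the success probability of $P$.
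\item If a reduced code has value $s$, then $\SNS(W,k_1,\ldots,k_K)\geq\beta s$, where $\beta:=\prod_b(1-\frac1{k_b})$.
\end{enumerate}
\end{proposition}
\begin{proof}
Give the box a uniform $i$ and a fixed $y$. Then $t(x,y)$ is the profile of $\{b:j_b=i_b\}$ conditioned on $x$. By the non-signaling conditions, $p$ does not depend on $y$, $t_T$ depends only on $(x,y_T)$, and $j$ is independent of $i$. The last property gives equality in~\eqref{eq:budget}.

For the second claim, let $\bar t_T(y_T)$ be the left side of~\eqref{eq:budget}. Fix $x_0\in\cX$ and set
\[ r_T(x,y_T):=\beta p(x)t_T(x,y_T)+\mathbbm 1_{x=x_0}\Big(\frac1{k_T}-\beta\bar t_T(y_T)\Big)\ . \]
The M\"obius transform of $(1/k_T)_T$ is $u_A:=\frac1{k_A}\prod_{b\notin A}(1-\frac1{k_b})$. Since $\bar t\in\cD$, we have $\beta\widehat{\bar t}_A\leq\beta/k_A\leq u_A$. Hence $\widehat r_A\geq0$ and $\sum_x\widehat r_A(x,y)=u_A$. Define
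\[ P(x,j|i,y):=\frac{\widehat r_A(x,y)}{\prod_{b\notin A}(k_b-1)}\quad\text{with }A:=\{b:j_b=i_b\}\ . \]
Then $\sum_xP=1/k_{[K]}$, so $P$ is normalized and this marginal does not depend on $i$. Summing over $j_b$ gives a fixed multiple of $\widehat r_{A\setminus\{b\}}+\widehat r_{A\cup\{b\}}$. All terms $r_T$ with $b\in T$ cancel in this sum, so it does not depend on $y_b$. Finally, $P(x,i|i,y)=r_{[K]}(x,y)\geq\beta p(x)t_{[K]}(x,y)$.
\end{proof}
For codes of length $n$ and a fixed rate tuple, $\beta$ tends to $1$.

\subsection{Reduced Codes for Memoryless Channels}
For a reduced code $(p,t)$ of length $n$, a type $\pi$ and a channel $V:\cX\to\cY$, we define
\[ \mu_T(\pi,V):=\sum_{x\text{ of type }\pi}p(x)\sum_yV^{\otimes n}(y|x)\,t_T(x,y_T)\ . \]

\begin{proposition}
\label{prop:types}
Fix a rate tuple $R$ and $\kappa>0$. There are $c>0$ and $n_0$ such that the following holds for all $n\geq n_0$ and all types $\pi$.
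\begin{enumerate}
\item Let $p$ be uniform on the type class of $\pi$, and let the functions $t_T(x,y_T)$ form a profile for all $x,y$. Suppose that $t_T(x,y_T)\leq2^{n(I(\pi,U_T)-R_T-\kappa)}$ for $T\neq\emptyset$, where $U$ is the conditional type of $y$ given $x$. Then $(p,t)$ is a reduced code of rate $R$.
\item Every reduced code of rate $R$ satisfies, for all $T$ and $V$,
\[ \mu_T(\pi,V)\leq N_n^2\max_U2^{-n\left[D(U\|V|\pi)+\max_{T'\subseteq T}\left(R_{T'}-I(\pi,U_{T'})\right)\right]}\ . \]
\item Every reduced code of rate $R$ satisfies $\mu_T(\pi,V)\leq2^{-cn}$ whenever $I(\pi,V_{T'})\leq R_{T'}-\kappa$ for some $T'\subseteq T$.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item Fix $y_T$. By the size bounds, the $x$ that give it a conditional type $U_T$ have total probability at most $N_n2^{-nI(\pi,U_T)}$. So the left side of~\eqref{eq:budget} is at most $N_n^22^{-n(R_T+\kappa)}$. For large $n$ this is at most $2^{-K-nR_T}\leq1/k_T$.

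\item Condition on the conditional type $U$ of $y$ given $x$, which has probability at most $2^{-nD(U\|V|\pi)}$. Let $T'\subseteq T$, so that $t_T\leq t_{T'}$. By symmetry, $y_{T'}$ is uniform on its conditional type class. That class has at least $N_n^{-1}2^{nH(Y_{T'}|X)}$ elements, entropies being computed for the joint type $(\pi,U)$. As $x$ varies, these classes all lie in one type class of size at most $2^{nH(Y_{T'})}$. Summing~\eqref{eq:budget} over the latter gives
\[ \sum_{x\text{ of type }\pi}p(x)\,\mathbb E[t_T\mid x,U]\leq N_n2^{n(I(\pi,U_{T'})-R_{T'})}\ . \]
We choose the best $T'$ for each $U$ and sum over $U$.

\item By Pinsker's inequality and the uniform continuity of mutual information, there is $c\in(0,\kappa/4]$, independent of $\pi,U,V$, such that $D(U\|V|\pi)<2c$ implies $I(\pi,U_{T'})\leq I(\pi,V_{T'})+\kappa/2$. Both terms in the bracket above are nonnegative, as the empty set is allowed in the maximum. So the bracket is always at least $2c$, and $N_n^2\leq2^{cn}$ for large $n$.\qedhere
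\end{enumerate}
\end{proof}

\section{The Limit of the Success Probability}
\label{sec:limit}
A box has to answer on every tuple of inputs, including those produced by a coupling other than $W$. The following definition records the constraints that this imposes.

\begin{definition}[Admissible maps]
\label{defi:adm}
A continuous map $\tau:\Gamma\to\cD$ is \emph{$(\pi,R)$-admissible} if, for every $T\subseteq[K]$,
\begin{enumerate}
\item $\tau_T(V)$ depends only on $V_T$, and
\item $\tau_T(V)=0$ whenever $I(\pi,V_T)<R_T$.
\end{enumerate}
We let $\Lambda(W,R)$ be the supremum of $\tau_{[K]}(W)$ over all $\pi$ and all $(\pi,R)$-admissible $\tau$.
\end{definition}
This program involves a single use of the channel, and it is linear in $\tau$ for fixed $\pi$. Its value is nonincreasing in $R$. Note that $\tau_b:=\tau_{\{b\}}$ is constant on $\Gamma$.

\begin{theorem}
\label{theo:main}
For all rate tuples $R'<R<R''$,
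\[ \Lambda(W,R'')\leq\liminf_n\SNS_n(W,R)\leq\limsup_n\SNS_n(W,R)\leq\Lambda(W,R')\ . \]
\end{theorem}

\begin{corollary}
\label{cor:region}
For every $\varepsilon\in[0,1)$, $\Ceps(W)$ is the closure of the set of rate tuples with $\Lambda(W,R)\geq1-\varepsilon$. Moreover, $\SNS_n(W,R)$ converges to $\Lambda(W,R)$ for all but countably many rate tuples on each line of direction $\one$.
\end{corollary}
\begin{proof}
If one of $\Lambda$ and $\liminf_n\SNS_n$ is at least $1-\varepsilon$ at $R$, then so is the other at every $R'<R$. This gives the first claim. For the second, the monotone function $u\mapsto\Lambda(W,R+u\one)$ has at most countably many discontinuities.
\end{proof}

We will use several times the cutoff defined, for $\kappa>0$, by $g^{\pi,R,\kappa}_\emptyset:=1$ and
\begin{equation}
\label{eq:cutoff}
g^{\pi,R,\kappa}_T(V):=\min_{\emptyset\neq T'\subseteq T}\chi\left(\frac{I(\pi,V_{T'})-R_{T'}}\kappa\right)\ .
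\end{equation}
It is continuous, its values are monotone vectors, and it has the two properties listed in Definition~\ref{defi:adm}.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Choose $\kappa>0$ with $R'_b+2\kappa\leq R_b\leq R''_b-2\kappa$ for all $b$. The proof has two parts. We first obtain a code by evaluating an admissible map on the empirical channel. We then obtain an admissible map by running a code on all couplings.
\begin{enumerate}
\item Let $\tau$ be $(\pi,R'')$-admissible. An empirical channel need not lie in $\Gamma$, so we begin by correcting it one receiver at a time. For each channel $U_b:\cX\to\cY_b$ and each $a\in\cX$, fix a Markov kernel on $\cY_b$ that realizes a maximal coupling from $U_b(\cdot|a)$ to $W_b(\cdot|a)$. For $U:\cX\to\cY$, let $\Phi(U)\in\Gamma$ be obtained by applying these kernels independently to the $K$ outputs. Then $\Phi(U)_T$ depends only on $U_T$, and
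\begin{equation}
\label{eq:transport}
\|\Phi(U)_T-U_T\|\leq\sum_{b\in T}\|U_b-W_b\|\ .
\end{equation}

Take types $\pi_n\to\pi$ with $\min_an\pi_n(a)\to\infty$, and let $p$ be uniform on the type class of $\pi_n$. For a constant $\xi>0$, and with $U$ the conditional type of $y$ given $x$, set
\[ t_T(x,y_T):=\tau_T(\Phi(U))\prod_{b\in T}\mathbbm 1_{\|U_b-W_b\|\leq\xi}\ . \]
The right side depends only on $(x,y_T)$, and $t(x,y)$ is a product of two profiles. If $T\neq\emptyset$ and $t_T>0$, then $I(\pi,\Phi(U)_T)\geq R''_T$. For small $\xi$ and large $n$, \eqref{eq:transport} and uniform continuity then give $I(\pi_n,U_T)\geq R_T+\kappa$. By Proposition~\ref{prop:types}(1), $(p,t)$ is a reduced code of rate $R$.

Under $W^{\otimes n}$, $U$ tends to $W$ in probability, and so does $\Phi(U)$ by~\eqref{eq:transport}. As $\tau$ is continuous and bounded, the value of the code tends to $\tau_{[K]}(W)$. Proposition~\ref{prop:reduced}(2) gives the lower bound.

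\item Let $(p,t)$ be the reduced code of an optimal code of length $n$ and rate $R$, and let $s_n$ be its value. Write $p(\pi)$ for the probability of a type class. The types with $p(\pi)<1/(nN_n)$ contribute at most $1/n$ to $s_n$. So there is a type $\pi$ with
\[ p(\pi)\geq\frac1{nN_n}\quad\text{and}\quad\frac{\mu_{[K]}(\pi,W)}{p(\pi)}\geq s_n-\frac1n\ . \]
For $V\in\Gamma$, put $\sigma_T(V):=\mu_T(\pi,V)/p(\pi)$. This is a polynomial in $V_T$, and $\sigma(V)\in\cD$ by convexity.

Let $g:=g^{\pi,R',\kappa}$. If $g_T(V)<1$, then some nonempty $T'\subseteq T$ has $I(\pi,V_{T'})<R'_{T'}+\kappa\leq R_{T'}-\kappa$. In that case Proposition~\ref{prop:types}(3) gives $\sigma_T(V)\leq\eta_n:=nN_n2^{-cn}$. Put $\gamma_n:=2^{2K+1}K!\,\eta_n$, which tends to $0$. By Proposition~\ref{prop:repair}(2), for large $n$ the map
\[ \tau:=\big((1-\gamma_n)\sigma+\gamma_n\alpha'\big)g \]
is $(\pi,R')$-admissible. If $g_{[K]}(W)=1$, we get $\Lambda(W,R')\geq(1-\gamma_n)(s_n-\frac1n)$. Otherwise $s_n\leq\frac1n+\eta_n$. In both cases $s_n\leq\Lambda(W,R')+o(1)$.\qedhere
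\end{enumerate}
\end{proof}

\section{Failure of the Strong Converse}
\label{sec:thresholds}
\subsection{Two Thresholds}
\begin{theorem}
\label{theo:regimes}
Let $R$ be a rate tuple.
\begin{enumerate}
\item If $R$ is in the interior of $\Sato(W)$, then $\SNS_n(W,R)\to1$.
\item If $R\notin\Sato(W)$, then $\limsup_n\SNS_n(W,R)\leq1-\frac1K$.
\item If $R$ is in the interior of $\Cut(W)$, then $\liminf_n\SNS_n(W,R)\geq\frac1{K!}$.
\item If $R\notin\Cut(W)$, then $\SNS_n(W,R)\to0$.
\end{enumerate}
Hence $\Ceps(W)=\Sato(W)$ for $0\leq\varepsilon<\frac1K$, and $\Ceps(W)=\Cut(W)$ for $1-\frac1{K!}\leq\varepsilon<1$.
\end{theorem}
The first item is the achievability theorem of~\cite{YJ26}. For two receivers the second and third items meet, which gives the following.

\begin{corollary}
\label{cor:two}
Let $K=2$. Then $\SNS_n(W,R)\to\frac12$ for every $R$ in the interior of $\Cut(W)$ and outside $\Sato(W)$, and
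\[ \Ceps(W)=\begin{cases}\Sato(W)&\text{if }0\leq\varepsilon<\frac12\ ,\\ \Cut(W)&\text{if }\frac12\leq\varepsilon<1\ .\end{cases} \]
In particular, the strong converse holds if and only if $\Sato(W)=\Cut(W)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{theo:regimes}]
Each hypothesis defines an open set of rate tuples. By Theorem~\ref{theo:main}, it is enough to bound $\Lambda(W,R)$ on these sets.
\begin{enumerate}
\item The map with $\tau_T=1$ for all $T$ is admissible for a suitable $\pi$.
\item Let $\tau$ be $(\pi,R)$-admissible. There are $V\in\Gamma$ and $T$ with $I(\pi,V_T)<R_T$, so $\tau_T(V)=0$. The union bound gives $\sum_{b\in T}(1-\tau_b)\geq1$. Thus $\tau_{[K]}(W)\leq\min_b\tau_b\leq1-\frac1K$.
\item There are $\pi$ and $\kappa>0$ with $I(\pi,W_T)\geq R_T+\kappa$ for all $T\neq\emptyset$. By Proposition~\ref{prop:repair}(1), $\tau:=\alpha g^{\pi,R,\kappa}$ is admissible, and $\tau_{[K]}(W)=\frac1{K!}$.
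\item For every $\pi$, some $T$ has $I(\pi,W_T)<R_T$. Then $\tau_{[K]}(W)\leq\tau_T(W)=0$.
\end{enumerate}
The last statement follows because each region is the closure of its interior.
\end{proof}

\begin{rk}
For two receivers the code has a simple description. The box tosses a fair coin, which decides whether the first receiver gets its message. If the outputs are correlated as in $W$, the second receiver shares the fate of the first. If they are correlated as in a coupling that cannot carry the sum rate, it gets the opposite fate. Neither receiver can tell these cases apart on its own. In the linear program of~\cite{FF23}, this corresponds to the constraint $p_x-r^1_{x,y_1}-r^2_{x,y_2}+r_{x,y_1,y_2}\geq0$ becoming void when $r^1_{x,y_1},r^2_{x,y_2}\leq p_x/2$.
\end{rk}

\subsection{Optimality of the Thresholds}
\begin{theorem}
\label{theo:tight}
Let $K\geq2$.
\begin{enumerate}
\item There are a channel $W$ and a rate tuple $R$ in the interior of $\Cut(W)$ with $\SNS_n(W,R)\to\frac1{K!}$.
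\item There are a channel $W$ and a rate tuple $R\notin\Sato(W)$ with $\SNS_n(W,R)\to1-\frac1K$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we compute $\Lambda(W,\rho\one)$ on an open interval of values of $\rho$, which suffices by Theorem~\ref{theo:main}.
\begin{enumerate}
\item Let $\cX=\{0,1\}$. Independently, each receiver sees the input with probability $\frac1K$ and an erasure otherwise. Take $\frac1{2K}<\rho<\frac{1-e^{-1}}K$. For uniform $\pi$ and $T\neq\emptyset$, concavity in $|T|$ gives
\[ I(\pi,W_T)=1-\Big(1-\frac1K\Big)^{|T|}\geq\frac{|T|}K(1-e^{-1})>|T|\rho\ . \]
So $\rho\one$ is in the interior of $\Cut(W)$, and $\Lambda\geq\frac1{K!}$.

Now let $\tau$ be admissible for any $\pi$, and let $T\neq[K]$. Let $V$ be the coupling in which the receivers of $T$ have independent erasures, and all other receivers share one further independent erasure. For distinct $b,b'\notin T$ we have $I(\pi,V_{\{b,b'\}})\leq\frac1K<2\rho$. So a random set with profile $\tau(V)$ has at most one element outside $T$, and
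\[ \sum_{b\notin T}\tau_{T\cup\{b\}}(V)\leq\tau_T(V)\ . \]
Since $V_{T\cup\{b\}}=W_{T\cup\{b\}}$, this inequality also holds at $W$. Hence some $b\notin T$ satisfies $\tau_{T\cup\{b\}}(W)\leq\tau_T(W)/(K-|T|)$. Starting from the empty set and applying this $K$ times gives $\tau_{[K]}(W)\leq\frac1{K!}$.

\item For $K=2$ the previous example works, so let $K\geq3$. Let $\cX$ be the set of vectors of even weight in $\{0,1\}^K$. The outputs are $Y_b:=X_b\oplus Z$, with a common bit $Z$ equal to $1$ with probability $\frac14$. Let $h\in(\frac12,1)$ be the entropy of $Z$.

Consider the coupling $V^{\mathrm{ind}}$ with independent noises. For any input law, the parity of $Y$ is the parity of the noise, which is not uniform. So $I^*:=\max_\pi I(\pi,V^{\mathrm{ind}})<K(1-h)$. Take $I^*/K<\rho<1-h$. Then $\rho\one\notin\Sato(W)$, and $\Lambda\leq1-\frac1K$.

For the lower bound, let $\pi$ be uniform. For $V\in\Gamma$, put $Z_b:=X_b\oplus Y_b$. If $T\neq[K]$, the bits $(X_b)_{b\in T}$ are independent, so
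\[ I(\pi,V_T)\geq\sum_{b\in T}I(X_b;Y_b)=|T|(1-h)\geq|T|\rho\ . \]
Thus only $\tau_{[K]}$ is ever forced to vanish. If $Z_1=Z_2$ almost surely, then $Y$ and $Z_2,\ldots,Z_{K-1}$ determine $X$, so
\[ I(\pi,V)\geq K-1-(K-2)h>K(1-h)\ . \]
The same holds for any other pair of receivers. Therefore the compact set $F:=\{V\in\Gamma:I(\pi,V)\leq K(1-h)\}$ does not contain $W$, and there is $d>0$ such that $\mathbb P(Z_b\neq Z_{b'})\geq d$ on $F$ for all $b\neq b'$.

Given $V\in\Gamma$, draw $m$ independent copies of $(X,Y)$, and let $z_b\in\{0,1\}^m$ be the noise string of receiver $b$. Label the distinct strings by a uniformly random injection into $[K]$. Let $\mathbf A$ be the set of receivers whose string does not get the label $1$. Its profile is
\[ \sigma_T(V)=1-\frac1K\,\mathbb E\,\big|\{z_b:b\in T\}\big|\ , \]
which is a polynomial in $V_T$. We have $\sigma_{[K]}(W)=1-\frac1K$, and $\sigma_{[K]}\leq\eta:=K^2(1-d)^m$ on $F$. Set $g_T:=1$ for $T\neq[K]$, and
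\[ g_{[K]}(V):=\chi\left(\frac{I(\pi,V)-K\rho}{K(1-h)-K\rho}\right)\ , \]
which equals $1$ outside $F$. For large $m$, Proposition~\ref{prop:repair}(2) shows that $((1-\gamma)\sigma+\gamma\alpha')g$ is admissible. Hence $\Lambda\geq(1-\gamma)(1-\frac1K)$, and $\gamma\to0$ as $m\to\infty$.\qedhere
\end{enumerate}
\end{proof}

\subsection{A Staircase for Three Receivers}
For two receivers, only three limits occur away from the boundaries. We now show that no finite list of values is enough for three receivers.

Let $0<\delta<\frac13$. The input of the channel $W^\delta$ consists of the six off-diagonal entries of a $3\times3$ binary matrix. The channel sets $Z_1=Z_2=Z_3$ to a uniform bit and then, with probability $\frac{3\delta}2$, flips a uniformly chosen one of the three. Receiver $b$ gets $Z_b$, together with row $b$ if $Z_b=0$ and column $b$ if $Z_b=1$.

\begin{theorem}
\label{theo:stairs}
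Let $\frac{3\delta}2<\theta<\frac12$, and suppose that $(L-1)\delta<\theta<L\delta$ for an integer $L$. For $\rho:=2-\frac{2\theta}3$,
\[ \lim_n\SNS_n(W^\delta,\rho\one)=\frac13\Big(1-\frac1L\Big)\ . \]
\end{theorem}
\begin{proof}
The conditions on $\theta$ are open, so it is enough to compute $\Lambda$. They imply $L\geq2$ and $L\delta<1$. For an input law $\pi$ and $V\in\Gamma$, let $d_{bb'}:=\mathbb P(Z_b\neq Z_{b'})$. These numbers satisfy the triangle inequality.

Two receivers see one common entry if their bits differ and none otherwise, and no entry is seen three times. So the expected number of entries seen by a set $T$ is
\[ e_T(V):=2|T|-\sum_{\{b,b'\}\subseteq T}d_{bb'}\ . \]
If $(Z_1,Z_2,Z_3)$ is independent of the input, then $I(\pi,V_T)\leq e_T(V)$ for every $\pi$. If $\pi$ is uniform, then $I(\pi,V_T)\geq e_T(V)$ for every $V\in\Gamma$, because $H(X|Y_T)\leq6-e_T(V)$. We prove the two bounds on $\Lambda$ in turn.
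\begin{enumerate}
\item Let $\tau$ be admissible. We only use couplings in which the bits are independent of the input. Their pair marginals are determined by the $d_{bb'}$. Let $a$ be the average of the three $\tau_b$. Let $\varphi(u)$ be the average, over the three pairs, of $\tau_{\{b,b'\}}$ at $d_{bb'}=u$.

If a uniformly chosen bit is always flipped, then all $d_{bb'}$ equal $\frac23$. Each pair then has information at most $4-\frac23<2\rho$. So at most one receiver belongs to the random set, and $a\leq\frac13$.

Next, let $u,v\geq0$ with $u+v\leq1$, and let $(b,b',b'')$ be an ordering of the receivers. Starting from equal bits, flip $Z_{b'}$ and $Z_{b''}$ on disjoint events of probabilities $u$ and $v$. This gives $(d_{bb'},d_{bb''},d_{b'b''})=(u,v,u+v)$. Every profile satisfies
\[ \tau_{\{b,b'\}}+\tau_{\{b,b''\}}-\tau_b\leq\tau_{[3]}\leq\tau_{\{b',b''\}}\ . \]
If $u+v>\theta$, the middle term is zero, since $e_{[3]}=6-2(u+v)<3\rho$. Averaging over the six orderings, we find that $\Delta:=a-\varphi$ satisfies
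\[ \Delta(u+v)\leq\Delta(u)+\Delta(v)\ ,\qquad\text{and}\qquad a\leq\Delta(u)+\Delta(v)\ \text{ if }u+v>\theta\ . \]
Hence $a\leq\Delta(\delta)+\Delta((L-1)\delta)\leq L\Delta(\delta)$. It follows that
\[ \tau_{[3]}(W^\delta)\leq\varphi(\delta)\leq a\Big(1-\frac1L\Big)\leq\frac13\Big(1-\frac1L\Big)\ . \]

\item Let $\pi$ be uniform and $M:=1/(\theta-(L-1)\delta)>1/\delta$. For $u\geq0$, define
\[ \psi(u):=\min_{m\in\{0,1,2,\ldots\}}\big(m+M\max(0,u-m\delta)\big)\ ,\qquad f(u):=\min\Big(1,\frac{\psi(u)}L\Big)\ . \]
Both functions are continuous and nondecreasing. Adding minimizers shows that $\psi$ is subadditive, and hence so is $f$. We have $\psi(\delta)\leq1$. We also have $\psi(\theta)\geq L$, since for $m\leq L-1$ the term in the minimum is $m+1+M\delta(L-1-m)\geq L$. Thus $f(\delta)\leq\frac1L$, and $f(u)=1$ for $u\geq\theta$.

Set $\tau_\emptyset:=1$, $\tau_b:=\frac13$ and $\tau_{\{b,b'\}}:=\frac13(1-f(d_{bb'}))$. With extrema taken over the orderings of the receivers, put
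\[ \tau^-:=\max\Big(0,\ \max\big(\tau_{\{b,b'\}}+\tau_{\{b,b''\}}-\tfrac13\big)\Big)\ ,\qquad\tau^+:=\min\tau_{\{b,b'\}}\ . \]
The inequality $f(d_{b'b''})\leq f(d_{bb'})+f(d_{bb''})$ gives $\tau^-\leq\tau^+$. Any choice of $\tau_{[3]}$ in $[\tau^-,\tau^+]$ yields a profile. Indeed, it makes $\widehat\tau_A\geq0$ for $A\neq\emptyset$, and $\widehat\tau_\emptyset=\sum_{\{b,b'\}}\tau_{\{b,b'\}}-\tau_{[3]}\geq0$. We choose
\[ \tau_{[3]}:=\tau^-+(\tau^+-\tau^-)\,\chi\left(\frac{2\theta-d_{12}-d_{13}-d_{23}}{2\theta-3\delta}\right)\ . \]
The map $\tau$ is continuous and $\tau_T$ depends only on $V_T$. It remains to check the required zeros.

A single receiver has information $2>\rho$. If a pair has information less than $2\rho$, then $d_{bb'}>\frac{4\theta}3$, so $\tau_{\{b,b'\}}=0$. If $I(\pi,V)<3\rho$, then $d_{12}+d_{13}+d_{23}>2\theta$, so $\tau_{[3]}=\tau^-$. In that case the triangle inequality gives $d_{bb'}+d_{bb''}>\theta$ for every ordering. Hence $f(d_{bb'})+f(d_{bb''})\geq1$ and $\tau^-=0$.

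So $\tau$ is admissible. At $W^\delta$ all distances equal $\delta$, and $\tau_{[3]}=\tau^+\geq\frac13(1-\frac1L)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Strong Converse Exponent}
The loss in Proposition~\ref{prop:repair}(1) is a constant factor. As a result, the couplings play no role on the exponential scale.

\begin{theorem}
\label{theo:exponent}
For every rate tuple $R$,
\[ \lim_n-\frac1n\log_2\SNS_n(W,R)=\inf_{\pi,U}\Big[D(U\|W|\pi)+\max_{T\subseteq[K]}\big(R_T-I(\pi,U_T)\big)\Big]\ , \]
where $U$ ranges over all channels $\cX\to\cY$ and the empty set contributes $0$ to the maximum.
\end{theorem}
\begin{proof}
Let $E(\pi,U)$ denote the bracket. Summing Proposition~\ref{prop:types}(2) over the input types gives $\SNS_n(W,R)\leq N_n^32^{-n\inf E}$.

Conversely, fix $\kappa>0$ and $(\pi,U^*)$ with $E(\pi,U^*)$ finite. Choose joint types $(\pi_n,U_n)$ that converge to this joint law and are supported within its support. Then $E(\pi_n,U_n)\to E(\pi,U^*)$. Let $p$ be uniform on the type class of $\pi_n$. With $U$ the conditional type of $y$ given $x$, set $g_\emptyset:=1$ and
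\[ g_T(x,y_T):=\min\Big(1,\min_{\emptyset\neq T'\subseteq T}2^{n(I(\pi_n,U_{T'})-R_{T'}-\kappa)}\Big)\ . \]
By Propositions~\ref{prop:repair}(1) and~\ref{prop:types}(1), $(p,\alpha g)$ is a reduced code for large $n$. The outputs of conditional type $U_n$ contribute at least $2^{-n(E(\pi_n,U_n)+\kappa)}/(K!N_n)$ to its value. We apply Proposition~\ref{prop:reduced}(2), let $n\to\infty$, and then let $\kappa\to0$.
\end{proof}

\section{Entanglement Assistance}
\label{sec:quantum}
In an entanglement-assisted code, the $K+1$ parties share a pure state on a tensor product of finite-dimensional spaces. The sender obtains $x$ from a measurement that depends on $i$. Receiver $b$ obtains $j_b$ from a measurement with operators $F_b(j_b|y_b)$. We let $\SQ_n(W,R)$ be the supremum of the success probability over such codes of length $n$ and rate $R$, with no bound on the dimensions. These codes are non-signaling, and they include the unassisted ones.

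\begin{theorem}
\label{theo:quantum}
For every rate tuple $R\notin\Sato(W)$, we have $\SQ_n(W,R)\to0$.
\end{theorem}

\begin{corollary}
Let $W$ send one bit through two independent erasure channels of erasure probability $\frac12$. Its capacity region is given by $R_1+R_2\leq\frac12$ without assistance, with entanglement and with non-signaling assistance. At $R=(\frac13,\frac13)$, the optimal success probabilities tend to $0$, $0$ and $\frac12$ respectively.
\end{corollary}
\begin{proof}
The coupling with equal outputs shows that $R_1+R_2\leq\frac12$ on $\Sato(W)$, and time sharing achieves these rates without assistance. The region $\Cut(W)$ is given by $R_1,R_2\leq\frac12$ and $R_1+R_2\leq\frac34$. We conclude by Corollary~\ref{cor:two} and Theorem~\ref{theo:quantum}.
\end{proof}

To prove the theorem, we add a little noise in front of each decoder and use the concentration of the logarithm of its measurement operator. Both steps have classical precedents in~\cite{PV14,LHV20} and go back to the blowing-up method~\cite{AGK76}; see~\cite{BT26} for recent quantum versions of that method. Here they show that a quantum code cannot succeed with constant probability under one coupling while its noisy version succeeds with exponentially small probability under another.

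\begin{proof}[Proof of Theorem~\ref{theo:quantum}]
Consider a code of length $n\geq2$ with success probability $s$. We proceed in three steps.
\begin{enumerate}
\item We modify each decoder independently. With probability $\frac12$ it outputs a uniform guess. Otherwise it replaces each letter of $y_b$ by a uniform letter with probability $\frac1n$, independently, and then decodes as before. The new operators $G_b(j_b|y_b)$ are positive definite and at most the identity. Since $(1-\frac1n)^n\geq\frac14$, they satisfy $G_b\geq F_b/8$. If $y_b$ and $y'_b$ differ in one letter, then $G_b(j_b|y_b)\leq n|\cY|\,G_b(j_b|y'_b)$.

The function $\pi\mapsto\max_{T,V\in\Gamma}(R_T-I(\pi,V_T))$ is continuous and positive, so it is at least some $\kappa>0$. Let $V^\pi$ attain the maximum. Let $i$ be uniform and let $x$ be the sender's outcome. We write $\mathbb E$ for the expectation when $y\sim W^{\otimes n}(\cdot|x)$, and $\mathbb E'$ when $y\sim(V^\pi)^{\otimes n}(\cdot|x)$ with $\pi$ the type of $x$.

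Given $(i,x)$, let $\phi$ be the unit vector describing the state after the sender's measurement, and write $\langle O\rangle:=\langle\phi|O|\phi\rangle$. Put
\[ \Theta_b(y_b):=-\ln G_b(i_b|y_b)\geq0\ ,\qquad\Theta(y):=\sum_b\Theta_b(y_b)\ . \]
The terms act on different tensor factors, so $e^{-\Theta(y)}=\bigotimes_bG_b(i_b|y_b)$. Applying Proposition~\ref{prop:types}(3) to the reduced code of the modified code, we get for large $n$
\begin{equation}
\label{eq:twolaws}
\mathbb E\langle e^{-\Theta}\rangle\geq8^{-K}s\ ,\qquad\mathbb E'\langle e^{-\Theta}\rangle=\sum_\pi\mu_{[K]}(\pi,V^\pi)\leq N_n2^{-cn}\ .
\end{equation}

\item Fix $(i,x)$. Under both laws $y_b\sim W_b^{\otimes n}(\cdot|x)$, so the mean $\bar\Theta\geq0$ of $\Theta(y)$ is the same. The logarithm is operator monotone, so changing one letter changes $\Theta_b$ by at most $\ln(n|\cY|)$ in operator norm.

Let $v$ be a vector of norm at most $1$ that does not depend on $y$. The Doob martingale of $\Theta_b(y_b)v$ has $n$ orthogonal increments, each of norm at most $\ln(n|\cY|)$. Summing over $b$, under either law the mean of $\|(\Theta(y)-\bar\Theta)v\|$ is at most
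\[ \omega_n:=K\sqrt n\ln(n|\cY|)\ . \]
For $\lambda\geq1$, let $q(u):=\lambda/(\lambda+u)$. The resolvent identity reads
\[ q(\Theta(y))-q(\bar\Theta)=\lambda^{-1}q(\Theta(y))\,\big(\bar\Theta-\Theta(y)\big)\,q(\bar\Theta)\ . \]
Taking $v:=q(\bar\Theta)\phi$, we see that under either law the mean of $\langle q(\Theta(y))\rangle$ is within $\omega_n/\lambda$ of $\langle q(\bar\Theta)\rangle$. Averaging over $(i,x)$ gives
\begin{equation}
\label{eq:compare}
\mathbb E\langle q(\Theta)\rangle\leq\mathbb E'\langle q(\Theta)\rangle+\frac{2\omega_n}\lambda\ .
\end{equation}

\item For $u\geq0$ and $u_0>0$, we have $e^{-u}\leq q(u)\leq\lambda/u_0+e^{u_0-u}$. With $\lambda:=n^{2/3}$ and $u_0:=n^{5/6}$, \eqref{eq:twolaws} and~\eqref{eq:compare} give
\[ 8^{-K}s\leq n^{-1/6}+e^{n^{5/6}}N_n2^{-cn}+2\omega_nn^{-2/3}\ . \]
The right side does not depend on the code and tends to $0$.\qedhere
\end{enumerate}
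\end{proof}

\section{Conclusion}
We have characterized the $\varepsilon$-capacity region of discrete memoryless broadcast channels with non-signaling assistance for every $\varepsilon\in[0,1)$. It grows from Sato's region, which only depends on the marginals, to the cut-set region, which depends on the joint law of the outputs. For two receivers the whole change takes place at $\varepsilon=\frac12$. For $K$ receivers it takes place between $\frac1K$ and $1-\frac1{K!}$, possibly in many steps. Entanglement does not give a constant success probability anywhere outside Sato's region.

Several questions remain. The program defining $\Lambda$ is infinite-dimensional, and for $K\geq3$ we have solved it between the two thresholds only on examples. We do not know whether $\Lambda(W,\cdot)$ takes finitely many values for each fixed channel. We have not determined the limit at the rates where $\Lambda$ jumps, which calls for a second-order analysis. Finally, it would be interesting to know which other networks have a success probability that stays strictly between $0$ and $1$ on an open set of rates under non-signaling assistance.

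\end{document}
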